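# The Minimax Cost of Source-only Variable Selection for Sparse Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction models are often trained on one population and used on another, for which only covariates are available. The domain adaptive CART of Cai, Klausch and van de Wiel selects variables on the source sample and only afterwards adapts to the target. This paper determines how far any method with that order of steps can go in a sparse model. There are $n$ source observations of $p$ independent uniform covariates, with $n\le p\le e^n$ and sub-Gaussian noise. The regression function is $\beta$-Hölder, $\beta\le1$, in a fixed number $d$ of covariates, and the density ratio is at most $B$. For every $B$, we find up to constants the minimax target risk of methods that select at most $\sqrt p$ variables from the source alone, and that of unrestricted methods that know the target distribution. For $B=n$ these are, respectively,

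$$\Big(\frac{\log p}{n}\Big)^{\frac{2\beta}{2\beta+d}}\qquad\text{and}\qquad n^{-\frac{2\beta}{2\beta+d}}+\Big(\frac{\log p}{n}\Big)^{\frac{2\beta}{2\beta+d-1}}.$$

The first rate is attained without target data, so no weighting applied after the selection improves it. The second is attained by a non-greedy tree whose variables are chosen with the help of $(\log p)^{5/3}$ unlabelled target points. The gap can be a power of $n$ when $B$ and $\log p$ grow polynomially. For fixed $B$ it is a constant factor.

## 1 Introduction

Regression trees are attractive in medical applications because they describe an outcome through a few variables. When a tree is carried from a study population (the source) to a new population (the target), the covariate distribution usually changes. Target outcomes may take years to observe, whereas target covariates are available at once. It is then natural to ask at which stage of model building these covariates should be used.

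Cai, Klausch and van de Wiel (2024) propose the domain adaptive CART (DA-CART), which has three steps. It selects predictive variables with a tree fitted to the source, estimates importance weights from those variables, and fits a weighted tree to them. The first step follows the advice of Brookhart et al. (2006) to build propensity models from predictors of the outcome. The consistency theorem of Cai et al. gives no rate, and its proof does not track the selection step.

Each step could be refined, with a better importance measure, better weights or a better final model. We prove a lower bound that covers all such refinements, for sparse Hölder regression with independent uniform source covariates and at most $\sqrt p$ selected variables. The bound is attained by a method that never sees the target. We then find the optimal rate when the target may enter the selection, and show that it can be polynomially faster.

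Without shift, the minimax rate in this model is $n^{-2\beta/(2\beta+d)}+(\log p)/n$ (Yang & Tokdar, 2015); see Comminges and Dalalyan (2012) for the selection problem. Under covariate shift, optimal rates in well-specified models are often attained without unlabelled target data. This is so for smoothness classes in fixed dimension (Kpotufe & Martinet, 2021; Pathak et al., 2022), kernel regression with bounded density ratios (Ma et al., 2023), and parametric models (Ge et al., 2024). Further minimax results are given by Zamolodtchikov (2026) and, for random partitions, by Clemens-Sewall and O'Reilly (2026). Our results show that unlabelled target data change the minimax rate once the relevant variables are unknown.

Related effects are known in other problems. Belloni et al. (2014) show that selecting controls by the outcome alone invalidates inference on treatment effects. Tripuraneni and Mackey (2020) improve linear prediction by using the test point, and Ben-David and Urner (2012) show that unlabelled target data can help in classification. Hanada et al. (2026) screen features of sparse models safely over a range of shifts. To our knowledge, neither of the two rates below was previously known.

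Section 2 describes the model and the methods being compared. Section 3 states the three theorems and the selection algorithm. Section 4 compares the rates in several scenarios, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Sparse regression under covariate shift

### 2.1 Data generating model

Fix an integer $d\ge1$ and $\beta\in(0,1]$. The source covariate distribution $P$ is uniform on $[0,1]^p$. This is also the design in Scornet et al. (2015), on which the proof of Cai et al. is built. The law of $Y$ given $X$ is common to both domains. Its mean is $m(x)=g(x_{S^*})$ for an unknown set $S^*$ of $d$ variables, where

$$|g|\le1,\qquad |g(z)-g(z')|\le\|z-z'\|_\infty^\beta .$$

We call such a function $g$ *admissible*. The noise satisfies $E[e^{t(Y-m(X))}\mid X]\le e^{t^2/2}$ for all real $t$. This covers standard normal noise and outcomes in $\{-1,1\}$.

The target covariate distribution $Q$ is arbitrary subject to $dQ/dP\le B$, where $B\ge1$. We observe $n$ independent labelled source points and, independently, $M$ unlabelled points from $Q$. The worst-case risk of an estimator is the supremum of

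$$E\|\hat m-m\|_Q^2=E\int(\hat m-m)^2\,dQ$$

over these outcome laws and targets. Let $R_M$ be its infimum over all estimators, possibly randomized. Thus $R_0$ concerns estimators that ignore the target. We write $R_\infty$ when $Q$ is known.

Throughout, $n\le p\le e^n$ and $n\ge n_0(d,\beta)$. Constants $c,C>0$, including those implied by $\asymp$, depend only on $d$ and $\beta$. Estimators may use $d$, $\beta$ and $B$. We put

$$L=\log p,\qquad \gamma=\frac{2\beta}{2\beta+d},\qquad \gamma'=\frac{2\beta}{2\beta+d-1}.$$

### 2.2 Source-screened methods

A method is *source-screened* if it chooses a set $\hat S$ of at most $\sqrt p$ variables from the source sample alone, and is then of one of the following types.

1. Its predictor depends only on $x_{\hat S}$. It may be built with full knowledge of $Q$.
2. It consults the target only through the law of $X_{\hat S}$ under $Q$. Its predictor may use all variables.

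Let $R_{\rm scr}$ be the smallest worst-case risk of such methods.

DA-CART obeys both restrictions. Its first tree makes fewer than $n$ splits, so fewer than $n$ variables have positive gain. Hence, for $p\ge n^2$, DA-CART is source-screened for every cumulative gain threshold below 100%, every tree size, every weight estimator and every truncation of the weights. The same holds if its final tree is replaced by a generalized linear model tree or an ensemble.

### 2.3 Grid trees

Our upper bounds use very simple trees. Let $1/h$ be an integer and let $T$ be a set of at most $d$ variables. Cut each variable in $T$ into $1/h$ equal intervals. The *grid tree* $\hat\mu_T$ predicts the source sample mean in each cell, clipped to $[-1,1]$, and predicts $0$ in empty cells.

Let $\mu_T$ be the function giving the population cell means, and let $m_T=E_P[m(X)\mid X_T]$. Independence of the source covariates and smoothness give

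$$m_T=m_{T\cap S^*},\qquad \mu_T=\mu_{T\cap S^*},\qquad \|\mu_T-m_T\|_\infty\le h^\beta. \tag{1}$$

## 3 Variable selection with and without the target domain

### 3.1 The limit of source-only selection

Define

$$\rho_{\rm src}=\min\Big\{\Big(\frac{\ell}{n}\Big)^{\gamma}+\frac{BL}{n},\ \Big(\frac Ln\Big)^{\gamma}\Big\},\qquad \ell=\log\Big(e+\frac{B^2L}{n^{1-\gamma}}\Big).$$

**Theorem 1**: In the model of Section 2, for every $B\ge1$,

$$R_{\rm scr}\asymp R_0\asymp\rho_{\rm src}.$$

The upper bound is attained by an unweighted grid tree on $d$ variables selected from the source.

The proof is in Appendix B. The difficult functions vanish outside a region that is rare in the source and carries the whole target. The source sample cannot distinguish their variables from the many irrelevant ones. The factor $\ell$ arises when the region is scattered. It is the analogue of the logarithmic factor in sparse signal detection (Baraud, 2002; Collier et al., 2017), and we borrow the second-moment method and thresholding from that literature.

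### 3.2 Target-guided selection algorithm

By (1), deleting the variables outside $S^*$ from any grid tree leaves its population version unchanged. We look for a set with this property and measure the change on the target. The comparison follows the principle of Goldenshluger and Lepski (2011).

> **Algorithm 1: Target-guided selection**
>
> **Input:** the source sample, the target distribution $Q$, and a width $h$.
>
> 1. Fit $\hat\mu_T$ on the source for every $T$ with $|T|\le d$.
> 2. Among sets $S$ of size $d$, let $\hat S$ minimize $\max_{|T|\le d}\|\hat\mu_T-\hat\mu_{T\cap S}\|_Q$.
>
> **Output:** the grid tree $\hat\mu_{\hat S}$.

The target is used only to choose the variables. No density ratio is estimated.

### 3.3 Optimality on the target domain

Define

$$\rho_{\rm tgt}=\max\Big\{\Big(\frac\kappa n\Big)^{\gamma},\ \min\Big\{\frac{BL}n,\Big(\frac Ln\Big)^{\gamma'}\Big\}\Big\},\qquad \kappa=\min\Big\{L,\ \log\Big(e+\frac{\log B}{\log n}\Big)\Big\}.$$

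The factor $\kappa$ is bounded whenever $B$ is at most polynomial in $n$.

**Theorem 2**: In the model of Section 2, for every $B\ge1$,

$$R_\infty\asymp\rho_{\rm tgt}.$$

The upper bound is attained by Algorithm 1 with $1/h=\lfloor\rho_{\rm tgt}^{-1/(2\beta)}\rfloor$.

The proof is in Appendix C. The dimension drops from $d$ to $d-1$ for the following reason. The target has relative entropy at most $\log B$, and this must be shared among the coordinates. It can therefore be strongly concentrated in only a few of them, and those few are cheap to search. The full search cost $\log p$ is paid only if some relevant variable is left almost unshifted.

### 3.4 Extension to a finite target sample

**Theorem 3**: In the model of Section 2, let $B\ge1$, $1\le M<\infty$ and $\delta_M=\min\{\rho_{\rm src},\,(L/M)(L/n)^\gamma\}$. Then

$$c\Big(\rho_{\rm tgt}+\frac{\delta_M}{\log n}\Big)\le R_M\le C(\rho_{\rm tgt}+\delta_M).$$

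The upper bound is attained by a grid tree on $d$ variables. Moreover,

- $R_M\asymp\rho_{\rm src}$ if $M\le\gamma L/(4\log n)$;
- $R_M\asymp\rho_{\rm tgt}$ if $M\ge L^{1+\gamma}$.

The proof is in Appendix D. Since $\gamma\le2/3$, a target sample of size $(\log p)^{5/3}$ gives the same rate as knowing $Q$.

## 4 Comparison of the rates

The table evaluates Theorems 1 and 2 for Lipschitz functions ($\beta=1$). In the first row, constants may also depend on $B$.

| Scenario | Source-screened | Target-guided |
|---|---|---|
| Any $d$, fixed $B$ | $n^{-2/(2+d)}+L/n$ | $n^{-2/(2+d)}+L/n$ |
| Any $d$, $p=n^2$, $B=n$ | $(\log n/n)^{2/(2+d)}$ | $n^{-2/(2+d)}$ |
| $d=1$, $L=n^{1/3}$, $B\le n^{2/9}$ | $Bn^{-2/3}$ | $n^{-2/3}$ |
| $d=2$, $L=n^{1/4}$, $B=n^{3/8}$ | $n^{-3/8}$ | $n^{-1/2}$ |

Under a fixed shift bound, the order of the steps does not affect the rate. In the other three rows, target-guided selection attains the rate that holds with no shift and known variables, and no source-screened method does. In the third row, source screening loses the entire factor $B$ in the elementary bound $\|f\|_Q^2\le B\|f\|_P^2$.

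In these three rows, the targets that produce the lower bound simply restrict the range of $d$ predictive variables. They are an extreme form of the restricted range scenario of Cai et al. (2024).

## 5 Discussion

In this model, the selection step limits the worst-case rate of DA-CART. Once at most $\sqrt p$ variables have been chosen without the target, even exact importance weights improve the minimax risk by at most a constant. This does not conflict with the gains from weighting that Cai et al. observe for particular distributions and greedy trees.

The independence of the source covariates matters for Theorem 2, and uniform marginals are not enough. For example, let $d=1$ and $h=\max\{1/B,(L/n)^{1/(2\beta+1)}\}$. Let the source be uniform on $[0,h]^p$ with probability $h$, and uniform on $[h,1]^p$ otherwise. Let $Q$ be uniform on $[0,h]^p$. The Fano bound in Appendix C, applied to one bump on $[0,h]$ in each variable, gives a risk of at least $c\min\{BL/n,(L/n)^\gamma\}$ even when $Q$ is known.

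Several questions remain. Our upper bounds search over subsets of size $d$ and use $d$, $\beta$ and $B$. We do not claim that greedy CART attains them. We also leave open smoothness $\beta>1$, growing $d$, and the factor $\log n$ between the bounds for intermediate $M$ in Theorem 3.

## Appendix A. Preliminaries

**Notations**: We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(P)$. For $1\le v\le n$, put $h(v)=1/\lfloor(n/v)^{1/(2\beta+d)}\rfloor$. Then $h=h(v)$ satisfies

$$v\le nh^{2\beta+d}\le Cv,\qquad h^{2\beta}\asymp(v/n)^\gamma,\qquad 2^{-d}(n/v)^{1-\gamma}\le h^{-d}\le(n/v)^{1-\gamma}. \tag{2}$$

Let $\psi(z)=\sin(2\pi z)1_{[0,1]}(z)$. A *bump* of height $a$ on a cube with side $h$ and lower corner $z^0$ is the function $a\prod_{i=1}^d\psi((z_i-z_i^0)/h)$. Over its cube, it has mean $0$ and mean square $2^{-d}a^2$. A signed sum of such bumps on non-overlapping cubes is bounded by $a$ and is $(2\pi da/h)$-Lipschitz. For $h\le1$ it is therefore admissible if $a\le h^\beta/(2\pi d)$.

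We use the classical lower bound (Stone, 1982)

$$R_\infty\ge cn^{-\gamma}. \tag{3}$$

It follows from Assouad's lemma (Tsybakov, 2009, Chapter 2) with $Q=P$, normal noise, and bumps of height $ch^\beta$ with arbitrary signs on the grid of width $h=h(1)$. Changing one sign changes the law of the sample by a bounded Kullback–Leibler divergence. Note also that $R_\infty\le R_{\rm scr}\le R_0$ and $R_\infty\le R_M\le R_0$.

**Lemma 1**: Let $Q$ be any probability measure giving mass at most $\theta$ to each cell of $T$, and let $\nu=nh^{|T|}$. For $y\ge0$,

$$\Pr\Big\{\|\hat\mu_T-\mu_T\|_Q^2>\frac{32(\log3+\theta y)}{\nu}\Big\}\le e^{-y}.$$

In particular, for every $x$ and $t>0$,

$$\Pr\{|\hat\mu_T(x)-\mu_T(x)|>t\}\le3e^{-\nu t^2/32},\qquad E(\hat\mu_T(x)-\mu_T(x))^2\le C/\nu. \tag{4}$$

*Proof.* Let $n_A$ be the count in cell $A$, and let $D_A\le4$ be the squared error there. Condition on the cell of each observation. The $D_A$ are then independent, and the centred outcomes are sub-Gaussian with variance proxy $2$.

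A centred sub-Gaussian variable $V$ with proxy $v$ satisfies $Ee^{V^2/(4v)}\le\sqrt2$. If $n_A\ge\nu/2$, the cell mean has proxy at most $4/\nu$. Therefore the conditional mean of $e^{\nu D_A/32}$ is at most

$$F(n_A)=2+e^{\nu/8}1\{n_A<\nu/2\}.$$

Chernoff's bound gives $EF(n_A)\le3$.

Multinomial counts are negatively associated, so $E\prod_AF_A(n_A)\le\prod_AEF_A(n_A)$ for nonnegative nonincreasing functions $F_A$ (Joag-Dev & Proschan, 1983). Put $t_A=Q(A)/\theta\in[0,1]$. This inequality and Jensen's inequality give

$$E\exp\Big(\frac{\nu}{32}\sum_At_AD_A\Big)\le E\prod_AF(n_A)^{t_A}\le\prod_A3^{t_A}=3^{1/\theta}.$$

Markov's inequality proves the first claim. Taking a point mass for $Q$ gives (4). ∎

## Appendix B. Proof of Theorem 1

Divide the variables into $p'=\lfloor p/d\rfloor$ disjoint blocks of size $d$, ignoring any remainder. Write $x^{[j]}$ for block $j$ of $x$.

**Lemma 2**: Let $(g,q)$ be a random pair consisting of an admissible function and a probability density on $[0,1]^d$, such that

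$$|g|\le a,\qquad q\le n^{1-\gamma},\qquad\int gq=0,\qquad\int g^2q=2^{-d}a^2.$$

Suppose that $E\exp(n\int gg')\le p^{\gamma/4}$ for an independent copy $g'$. Choose a block $J$ uniformly and independently. Let $m(x)=g(x^{[J]})$, $Y\in\{-1,1\}$ and $dQ/dP=q(x^{[J]})$.

Then the average risk is at least $2^{-d-1}a^2$ for every source-screened method, and for every estimator using $M_0\le\gamma L/(4\log n)$ target points.

*Proof.* Clip all predictions to $[-a,a]$, which can only reduce the loss. Let $E_0$ refer to uniform covariates in both domains and independent fair signs as outcomes. Given $J=j$ and $g$, the likelihood ratio of the source sample is

$$\Lambda_{j,g}=\prod_{i=1}^n\big(1+Y_ig(X_i^{[j]})\big),$$

and

$$0\le E_0\Lambda_{j,g}\Lambda_{j,g'}=\Big(1+\int gg'\Big)^n\le\exp\Big(n\int gg'\Big). \tag{5}$$

*Methods of type 1.* Let $\Lambda_j$ be the average of $\Lambda_{j,g}$ over $g$, so that $E_0\Lambda_j^2\le p^{\gamma/4}$. At most $\sqrt p$ blocks meet $\hat S$. By Cauchy–Schwarz,

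$$\Pr\{\text{block }J\text{ meets }\hat S\}=\frac1{p'}\sum_jE_0\big[\Lambda_j1\{\text{block }j\text{ meets }\hat S\}\big]\le\Big(\frac{p^{\gamma/4}\sqrt p}{p'}\Big)^{1/2}=o(1). \tag{6}$$

Off this event, $\hat m(X)$ is independent of the centred variable $m(X)$ when $X\sim Q$. The loss is then at least $2^{-d}a^2$.

*Estimators with $M_0$ target points.* Denote these points by $X'_1,\dots,X'_{M_0}$, and let $X'_0\sim Q$ be a test point. Put

$$W_j=E_{g,q}\Big[g(X_0'^{[j]})\,\Lambda_{j,g}\prod_{i=0}^{M_0}q(X_i'^{[j]})\Big].$$

Then $E[\hat m(X_0')m(X_0')]=E_0[\hat m(X_0')\sum_jW_j/p']$. For $j\ne k$, integrating over block $j$ of $X_0'$ gives $E_0W_jW_k=0$, because $\int gq=0$. By (5) and $n\le p$,

$$E_0W_j^2\le a^2n^{(1-\gamma)(M_0+1)}p^{\gamma/4}\le a^2p^{1-\gamma/2}.$$

Hence $|E[\hat m(X_0')m(X_0')]|\le a^2(p^{1-\gamma/2}/p')^{1/2}=o(a^2)$. Expanding the square shows that the risk is at least $(2^{-d}-o(1))a^2$.

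*Methods of type 2.* Give the method the uniform law in place of the target law of $X_{\hat S}$. This defines an estimator with $M_0=0$, which agrees with the original method off the event in (6). Both losses are at most $4a^2$, so their risks differ by $o(a^2)$.

All $o(1)$ terms are bounded by functions of $p$, $d$ and $\beta$ alone, which proves the lemma. ∎

**Statement 1** (one region): The methods in Lemma 2 have worst-case risk at least $c\min\{BL/n,(L/n)^\gamma\}$.

Take $h=\max\{B^{-1/d},(L/n)^{1/(2\beta+d)}\}$. Let $q$ be uniform on $[0,h]^d$, so that $q\le\min\{B,n^{1-\gamma}\}$. Let $g$ be a bump on this cube with

$$a^2=\frac{\epsilon L}{nh^d}=\epsilon\min\{BL/n,(L/n)^\gamma\}.$$

Then $a^2\le\epsilon h^{2\beta}$ and $n\int g^2\le\epsilon L$. Lemma 2 applies for a small constant $\epsilon$.

**Statement 2** (a scattered region): The same methods have worst-case risk at least $c\rho_{\rm src}$.

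Put $v=\min\{\ell,L\}$ and $\chi=B^2L/n^{1-\gamma}$. Since

$$\rho_{\rm src}\le(v/n)^\gamma+\min\{BL/n,(L/n)^\gamma\},$$

it remains to prove the bound $c(v/n)^\gamma$. If $\chi\le1$, it follows from (3). If $B\ge(n/L)^{1-\gamma}$, it follows from Statement 1. Assume that neither holds.

Let $h=h(v)$ and $N=h^{-d}$. By (2), $2^{-d}B\le N\le n^{1-\gamma}$. Put $K=\lceil N/B\rceil$ and $b=\lfloor N/K\rfloor$. Then $K\le CN/B$ and $b\ge cB$, so $K/b\le CL/\chi$.

Fix $K$ disjoint groups of $b$ grid cells. Independently in each group, choose a cell uniformly and place on it a bump with $a^2=\epsilon h^{2\beta}$ and a fair random sign. Let $g$ be the sum of these bumps, and let $q$ be uniform on the chosen cells. Then $q\le N/K\le\min\{B,n^{1-\gamma}\}$.

With $u=2^{-d}na^2h^d\le C\epsilon\ell$, independence of the groups gives

$$E\exp\Big(n\int gg'\Big)=\Big(1+\frac{\cosh u-1}{b}\Big)^K\le\exp\Big(\frac{CL(e^u-1)}{\chi}\Big).$$

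If $C\epsilon\le1$, then $e^u-1\le(e+\chi)^{C\epsilon}-1\le4C\epsilon\chi$. For small $\epsilon$ the last display is thus at most $p^{\gamma/4}$. Lemma 2 and (2) prove Statement 2.

**Statement 3** (upper bound): Let $N=h^{-d}\le n^{1-\gamma}$, $B'=\min\{B,N\}$ and $\lambda=\log(e+B'^2L/N)$. A grid tree selected from the source has risk at most

$$C\Big(h^{2\beta}+\frac{B'L+N\lambda}{n}\Big). \tag{7}$$

Split the source sample into four parts of size $n'=\lfloor n/4\rfloor$. Consider a pair $U\subseteq T$ with $|T|=d$, and put $\Delta=\mu_T-\mu_U$. For a function $\phi$ that is constant on the cells of $T$, let $\Pi\phi=\phi-E_P[\phi\mid X_U]$. Then

$$E[Y\,\Pi\phi(X)]=\langle\Delta,\phi\rangle,\qquad\|\Pi\phi\|_P\le\|\phi\|_P,\qquad\|\Pi\phi\|_\infty\le2\|\phi\|_\infty.$$

Let $V_r(\phi)$ be the average of $Y_i\Pi\phi(X_i)$ over part $r$. Its variance is at most $C\|\phi\|_P^2/n$. Since $E[|Y|^k\mid X]\le C^kk!$, the moment form of Bernstein's inequality gives, with probability at least $1-2e^{-y}$,

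$$|V_r(\phi)-\langle\Delta,\phi\rangle|\le C\Big(\|\phi\|_P\sqrt{y/n}+\|\phi\|_\infty\,y/n\Big). \tag{8}$$

*The estimator.* For each pair $(T,U)$, carry out the following test.

1. From part 1, compute $\hat\Delta=\hat\mu_T-\hat\mu_U$ and $H=\{x:|\hat\Delta(x)|>t\}$. Here $t^2=C_1N\lambda/n$ for a large constant $C_1$.
2. From part 2, compute the function $\tilde\Delta$ equal to $V_2(N1_A)$ on each cell $A$ of $T$. Put $\phi=\tilde\Delta1_H$.
3. Let $\tau$ be the right side of (8) for this $\phi$ and $y=(d+1)L$. Reject the pair if $V_3(\phi)>\tau$.

Choose a set $\hat S$ of size $d$ such that no pair $(T,T\cap\hat S)$ is rejected. If none exists, choose any set of size $d$. Output $\hat\mu_{\hat S}$ computed from part 4.

*Reduction to one pair.* There are at most $2^dp^d$ pairs. Conditioning on parts 1 and 2 shows that, with probability at least $1-C/n$, every pair satisfies $|V_3(\phi)-\langle\Delta,\phi\rangle|\le\tau$. Call this event $\mathcal E$.

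On $\mathcal E$, the set $S^*$ is a valid choice by (1). Hence $(S^*,S^*\cap\hat S)$ is not rejected, and for this pair $\Delta=\mu_{S^*}-\mu_{\hat S}$. We will prove, for each of the $2^d$ pairs $(S^*,U)$, that

$$E\big[\|\Delta\|_Q^2\,1\{\mathcal E,\text{ pair not rejected}\}\big]\le C(B'L+N\lambda)/n. \tag{9}$$

Together with (1), and (4) applied to part 4, this gives (7).

*Proof of (9).* Put

$$G=\|\Delta1_H\|_P^2,\qquad \xi=\tilde\Delta-\Delta,\qquad \pi_0=P\{x:|\hat\Delta(x)-\Delta(x)|>t/2\}.$$

By linearity, $\langle\tilde\Delta,f\rangle=V_2(f)$ for every $f$ that is constant on cells. With the convention $0/0=0$, define

$$\zeta=\frac{\sqrt n\,|\langle\xi,\Delta1_H\rangle|}{\sqrt G},\qquad\eta=\frac{\|\xi1_H\|_P}{\sqrt{NP(H)/n}}.$$

The variance bound for $V_2$, applied conditionally on part 1, gives $E\zeta^2+E\eta^2\le C$. Applying (8) to each of the $N\le n^{1-\gamma}$ functions $N1_A$ gives $E\|\tilde\Delta\|_\infty\le C$. By (4), $E\pi_0\le6e^{-\lambda}$ if $C_1$ is large enough.

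On $H$, either $|\Delta|>t/2$ or $|\hat\Delta-\Delta|>t/2$. Thus $P(H)\le4G/t^2+\pi_0$. Since $t^2\ge N/n$,

$$\|\phi\|_P\le(1+2\eta)\sqrt G+\eta\sqrt{N\pi_0/n}.$$

On the event in (9) we have $G-\zeta\sqrt{G/n}\le\langle\Delta,\phi\rangle\le2\tau$. Solving this quadratic inequality in $\sqrt G$ gives

$$G\le\bar G:=\frac Cn\Big(\zeta^2+(1+\eta^2+\|\tilde\Delta\|_\infty)L+\eta\sqrt{N\pi_0L}\Big).$$

Because $e^{-\lambda}\le N/(B'^2L)$, Cauchy–Schwarz gives $E\bar G\le C(L+N/B')/n$.

Finally, each cell has $Q(A)\le B'P(A)$, and $|\hat\Delta|\le t$ off $H$. Therefore

$$\|\Delta\|_Q^2\le B'G+2t^2+2\|\hat\Delta-\Delta\|_Q^2.$$

The last term has mean at most $CN/n$ by (4). This proves (9) and Statement 3.

To finish, first take $h=h(L)$ in (7). Then $B'\le N$ and $\lambda\le CL$, so the risk is at most $C(L/n)^\gamma$. If $\ell\le L$, we may instead take $h=h(\ell)$. Then $N\ge cn^{1-\gamma}/\ell$ and $\lambda\le C\ell$, so the risk is at most $C\{(\ell/n)^\gamma+BL/n\}$. If $\ell>L$, then $\rho_{\rm src}=(L/n)^\gamma$. Hence $R_0\le C\rho_{\rm src}$ in all cases, and Statement 2 completes the proof. ∎

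## Appendix C. Proof of Theorem 2

Write $\rho=\rho_{\rm tgt}\le1$, let $h$ be as in the theorem, and put $u=nh^{2\beta+d}$. Then $\rho\le h^{2\beta}\le4\rho$ and $u\ge\kappa\ge1$. We also have

$$L\min\{B,h^{1-d}\}/n\le\rho. \tag{10}$$

This is immediate if $BL/n\le(L/n)^{\gamma'}$. Otherwise it follows from $h\ge(L/n)^{1/(2\beta+d-1)}$.

Let $\theta_j$ be the largest $Q$-probability of a grid interval of variable $j$. For the analysis, number the variables so that $\theta_1\ge\dots\ge\theta_p$.

**Statement 1** (few variables are concentrated): If $\theta_r\ge e^2h$, then $\theta_r\log r\le Cu$.

We use entropy in the manner of the proof of Chang's inequality by Impagliazzo et al. (2014). Since $P$ is a product measure, the marginals satisfy

$$\sum_j{\rm KL}(Q_j\|P_j)\le{\rm KL}(Q\|P)\le\log B.$$

Reducing $Q_j$ to the indicator of its heaviest interval gives ${\rm KL}(Q_j\|P_j)\ge\theta_j\log(\theta_j/(eh))$. This expression increases in $\theta_j$ for $\theta_j\ge h$. With $\theta=\theta_r$, it follows that

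$$r\le\frac1\theta\cdot\frac{\log B}{\log n}\cdot\frac{\log n}{\log(\theta/(eh))}.$$

Now $\log(\theta/(eh))\ge1$, and

$$\log n=\log u+(2\beta+d)\{\log(\theta/(eh))+\log(e/\theta)\}.$$

The last factor in the bound on $r$ is therefore at most $\log u+C\log(e/\theta)$. Take logarithms, multiply by $\theta$, and use $\theta\log(e/\theta)\le1$. This gives

$$\theta\log r\le\log\Big(e+\frac{\log B}{\log n}\Big)+Cu.$$

Also $\theta\log r\le L$. Hence $\theta\log r\le\kappa+Cu\le Cu$.

**Statement 2** (all grid trees are accurate on the target): The variable $Z=\max_{|T|\le d}\|\hat\mu_T-m_T\|_Q$ satisfies $EZ^2\le C\rho$.

For a nonempty $T$ with largest element $r$, put $y_T=(d+1)\log r$. Put $y_\emptyset=0$. At most $r^{d-1}$ sets have largest element $r$, so $\sum_Te^{-y_T}\le3$.

Let $\theta_T$ be the largest $Q$-mass of a cell of $T$. For nonempty $T$ we have $\theta_T\le\min\{\theta_r,Bh^{|T|}\}$. If $\theta_r<e^2h$, then (10) gives

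$$\frac{y_T\theta_T}{nh^{|T|}}\le\frac{CL\min\{B,h^{1-d}\}}{n}\le C\rho.$$

If $\theta_r\ge e^2h$, Statement 1 bounds the same quantity by $Cu/(nh^d)=Ch^{2\beta}\le C\rho$. In addition, $1/(nh^{|T|})\le h^{2\beta}/u\le4\rho$ for every $T$.

Apply Lemma 1 to each $T$ with $y_T+y$ in place of $y$, and use (1). A union bound gives

$$\Pr\{Z^2>C\rho(1+y)\}\le3e^{-y}.$$

Integration proves Statement 2.

**Statement 3** (upper bound): Algorithm 1 satisfies $\|\hat\mu_{\hat S}-m\|_Q\le5Z$.

By (1), the selection criterion is at most $2Z$ at $S^*$, and hence also at $\hat S$. Taking $T=S^*$ gives $\|\hat\mu_{S^*}-\hat\mu_{S^*\cap\hat S}\|_Q\le2Z$. Since $m_{S^*}=m$ and $m_{S^*\cap\hat S}=m_{\hat S}$,

$$\|m-m_{\hat S}\|_Q\le4Z. \tag{11}$$

One more triangle inequality proves Statement 3. With Statement 2, this gives $R_\infty\le C\rho$.

**Statement 4** (lower bound): $R_\infty\ge c\rho$.

Use standard normal noise. Suppose that $r\ge4$ regression functions $f_j$ in the model are orthogonal in $L^2(Q)$ and satisfy

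$$\|f_j\|_Q^2=2^{-d}a^2,\qquad n\|f_j\|_P^2\le\tfrac12\log r.$$

The mutual information between a uniform index and the sample is at most $\frac14\log r$. By Fano's inequality, every test errs with probability at least $1/4$. Hence $R_\infty\ge ca^2$. We apply this twice, with a small constant $\epsilon$.

*One hidden variable.* Put $w=\max\{B^{-1/(d-1)},(L/n)^{1/(2\beta+d-1)}\}$ if $d\ge2$, and $w=1$ if $d=1$. Let $Q$ be uniform on $[0,w]^{d-1}\times[0,1]^{p-d+1}$, which has density at most $B$. For $j=d,\dots,p$, take

$$f_j(x)=a\,\psi(x_j)\prod_{i<d}\psi(x_i/w),\qquad a^2=\frac{\epsilon L}{nw^{d-1}}\le\epsilon w^{2\beta}.$$

The conditions hold, and $a^2=\epsilon\min\{BL/n,(L/n)^{\gamma'}\}$.

*Many concentrated variables.* Put $k=\min\{p,\lfloor\log B/\log n\rfloor\}$. If $k<4d$, then $\kappa\le C$ and (3) suffices. Otherwise $r=\lfloor k/d\rfloor\ge4$ and $\log r\ge c\kappa$.

Let $w=(\kappa/n)^{1/(2\beta+d)}\ge1/n$, and let $Q$ be uniform on $[0,w]^k\times[0,1]^{p-k}$. Its density is at most $n^k\le B$. On each of $r$ disjoint blocks among the first $k$ variables, take a bump on $[0,w]^d$ with $a^2=\epsilon w^{2\beta}$. Then $n\|f_j\|_P^2\le\epsilon\kappa$, so the conditions hold, and $a^2=\epsilon(\kappa/n)^\gamma$. ∎

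## Appendix D. Proof of Theorem 3

**Statement 1** (upper bound): $R_M\le C\{\rho_{\rm tgt}+(L/M)(L/n)^\gamma\}$.

Keep the grid trees $\hat\mu_T$ and the variable $Z$ of Appendix C. Also fit grid trees $\bar\mu_T$ of width $h(L)$, and put $e_0=C_2(L/n)^{\gamma/2}$. Together these trees have at most $Cp^{d+1}$ cells. By (1), (2) and (4), for large $C_2$ the event

$$\max_{|T|\le d}\|\bar\mu_T-m_T\|_\infty\le e_0$$

has probability at least $1-C/n$. Its complement contributes at most $C/n\le C\rho_{\rm tgt}$ to the risk, so we work on this event.

Let $\tilde\mu_T(x)$ be the projection of $\hat\mu_T(x)$ onto $[\bar\mu_T(x)-e_0,\bar\mu_T(x)+e_0]$. Then, pointwise,

$$|\tilde\mu_T-m_T|\le\min\{|\hat\mu_T-m_T|,\,2e_0\}.$$

Call a set $S$ of size $d$ a *candidate* if $\|\bar\mu_T-\bar\mu_{T\cap S}\|_\infty\le2e_0$ for all $|T|\le d$. The set $S^*$ is a candidate. Taking $T=S^*$ shows that every candidate has $\|m-m_S\|_\infty\le4e_0$.

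Let $\hat Q$ be the empirical target distribution. Choose the candidate $\hat S$ that minimizes $\max_T\|\tilde\mu_T-\tilde\mu_{T\cap S}\|_{\hat Q}$, or any set of size $d$ if there is no candidate. Output $\hat\mu_{\hat S}$. The argument for (11) gives

$$\|m-m_{\hat S}\|_{\hat Q}\le4\max_T\|\tilde\mu_T-m_T\|_{\hat Q}.$$

Condition on the source sample. Consider the functions $\tilde\mu_T-m_T$, together with the functions $m-m_S$ for candidates $S$. There are at most $Cp^d$ of them, and each is bounded by $4e_0$. Apply Bernstein's inequality to their squares and take a union bound. This yields a variable $\Xi\ge0$, with conditional mean at most $Ce_0^2L/M$, such that each of these functions $f$ satisfies

$$\|f\|_{\hat Q}^2\le2\|f\|_Q^2+\Xi,\qquad\|f\|_Q^2\le2\|f\|_{\hat Q}^2+\Xi.$$

Thus $\|m-m_{\hat S}\|_Q^2\le64Z^2+33\Xi$. Since $\|\hat\mu_{\hat S}-m_{\hat S}\|_Q\le Z$ and $EZ^2\le C\rho_{\rm tgt}$, Statement 1 follows. Together with $R_M\le R_0\le C\rho_{\rm src}$, it gives the upper bound in the theorem.

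**Statement 2** (lower bound): $R_M\ge c(\rho_{\rm tgt}+\delta_M/\log n)$.

Theorem 2 gives $R_M\ge c\rho_{\rm tgt}$. Put

$$\delta'=\min\{BL/n,\ (L/n)^\gamma,\ (L/M)(L/n)^\gamma\}.$$

If $B\le n$, then $\ell\le C\log n$. If $B>n$, then $BL/n\ge(L/n)^\gamma$. In both cases $\delta_M\le C\rho_{\rm tgt}\log n+\delta'$. It therefore suffices to prove $R_M\ge c\delta'/\log n$. For $B<2$ this follows from $\delta'\le2L/n\le2\rho_{\rm tgt}$, so assume $B\ge2$.

Let $h=(L/n)^{1/(2\beta+d)}$. Use the construction of Lemma 2 with one bump on $[0,h]^d$, with $a^2=\epsilon h^{2\beta}$ for a small constant $\epsilon$, and with $q$ uniform on that cube. As the actual target, take

$$Q'=(1-\alpha)P+\alpha Q,\qquad\alpha=\min\Big\{1,\ \frac{Bh^d}2,\ \frac{\gamma L}{8M\log n}\Big\}.$$

Its density is at most $1+B/2\le B$.

Reveal to the estimator which target points came from $Q$. The other points amount to independent randomization. By Markov's inequality, with probability at least $1/2$ there are at most $\gamma L/(4\log n)$ points from $Q$, and their number is independent of $J$ and of the source sample. Since $\|f\|_{Q'}^2\ge\alpha\|f\|_Q^2$, Lemma 2 gives

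$$R_M\ge c\alpha a^2\ge c\delta'/\log n.$$

This proves Statement 2.

For $M\le\gamma L/(4\log n)$, Statement 2 of Appendix B gives $R_M\ge c\rho_{\rm src}$, and Theorem 1 gives the matching upper bound. For $M\ge L^{1+\gamma}$, we have $\delta_M\le n^{-\gamma}\le\rho_{\rm tgt}$. These facts prove the last two assertions. ∎

## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli, 8*.

Belloni, A., Chernozhukov, V., & Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies, 81*.

Ben-David, S., & Urner, R. (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. *Algorithmic Learning Theory*.

Brookhart, M. A., Schneeweiss, S., Rothman, K. J., Glynn, R. J., Avorn, J., & Stürmer, T. (2006). Variable selection for propensity score models. *American Journal of Epidemiology, 163*.

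Cai, M., Klausch, T., & van de Wiel, M. A. (2024). A semi-supervised CART model for covariate shift. arXiv:2410.20978.

Clemens-Sewall, M. V., & O'Reilly, E. (2026). Ensembles of random partition-based models under covariate shift. arXiv:2611.05195.

Collier, O., Comminges, L., & Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics, 45*.

Comminges, L., & Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Annals of Statistics, 40*.

Ge, J., Tang, S., Fan, J., Ma, C., & Jin, C. (2024). Maximum likelihood estimation is all you need for well-specified covariate shift. *International Conference on Learning Representations*.

Goldenshluger, A., & Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Annals of Statistics, 39*.

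Hanada, H., Akahane, S., Hashimoto, N., Takeno, S., & Takeuchi, I. (2026). Safe distributionally robust feature selection under covariate shift. arXiv:2603.16062.

Impagliazzo, R., Moore, C., & Russell, A. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics, 28*.

Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics, 11*.

Kpotufe, S., & Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics, 49*.

Ma, C., Pathak, R., & Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics, 51*.

Pathak, R., Ma, C., & Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *International Conference on Machine Learning*.

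Scornet, E., Biau, G., & Vert, J.-P. (2015). Consistency of random forests. *Annals of Statistics, 43*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics, 10*.

Tripuraneni, N., & Mackey, L. (2020). Single point transductive prediction. *International Conference on Machine Learning*.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Yang, Y., & Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *Annals of Statistics, 43*.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
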